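# Convergent regularization in inverse problems with arbitrary bounded plug-and-play denoisers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plug-and-play (PnP) methods are known to be convergent regularization schemes when the denoiser is contractive or non-expansive. Even optimal denoisers can lack these properties, and Hauptmann, Mukherjee, Schönlieb and Sherry asked what happens for general non-linear denoisers. We first show that the usual relaxed iteration regularizes for all Lipschitz denoisers with a compact first layer if and only if the forward operator is injective. Our main result is that this obstruction disappears when suitably correlated white noise is added to the argument of the denoiser. For every bounded linear operator between separable Hilbert spaces and every bounded measurable denoiser, the mean iterate converges geometrically to a limit that does not depend on the initialization. This limit is Lipschitz in the data, and it converges in norm to a solution of the operator equation as the measurement noise vanishes. The denoiser need not be non-expansive, a gradient, or continuous. The selected solution is characterized by a linear equation. For gradient-step denoisers in finite dimensions it approaches the global constrained minimizer of the non-convex regularizer. For learned denoisers its error is controlled by the training loss, with an amplification factor whose exponential order no method can improve.

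## 1 Introduction

We wish to recover an image $x^*\in X$ from data

$$y^\delta=Ax^*+e,\qquad \|e\|\le\delta, \tag{1}$$

where $X$ and $Y$ are separable real Hilbert spaces and $A:X\to Y$ is linear, scaled so that $0<\|A\|\le1$. We write $y^0=Ax^*$. The range of $A$ need not be closed, and the kernel $N=\ker A$ may be infinite-dimensional. Let $P$ be the orthogonal projection onto $N$ and let $Q=\mathrm{id}-P$. Exact data determine $Qx^*$, so the component in $N$ has to come from prior knowledge.

A family of continuous maps $\mathcal R_\tau:Y\to X$ is a *convergent regularization* if $\tau$ can be chosen as a function of $\delta$ so that, for every $x^*$, the reconstructions $\mathcal R_\tau(y^\delta)$ converge to a solution of $Ax=y^0$ as $\delta\to0$ [2]. In PnP methods [3], the prior is supplied by a denoiser $D$. Since $D$ is usually trained at one noise level, the parameter $\tau$ has to be introduced afterwards.

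Hauptmann, Mukherjee, Schönlieb and Sherry [1] did this for linear, self-adjoint, contractive denoisers. They replaced $D$ by a spectrally filtered operator $h_\tau(D)$ and proved convergence to the solution that minimizes a quadratic functional. They left open how to obtain a convergent regularization from a general non-linear denoiser, preferably without evaluating the proximal operator of the data term.

We give such a construction, assuming only that $D$ is measurable and has bounded output. For a bounded class of images, boundedness can always be arranged: projecting the output onto a ball that contains the images does not increase the denoising error. The idea is that a non-linear denoiser still acts linearly on probability distributions. With noise in the argument of $D$, the non-linear equation that selects the component in $N$ becomes a linear equation for a distribution, and this equation has exactly one solution.

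Section 2 reviews earlier results and determines when the iteration works without added noise. Section 3 contains the construction and the main result, Theorem 1. Section 4 identifies the selected solution.

## 2 Regularization by plug-and-play denoising

### 2.1 Known convergence guarantees

Much is known about the convergence of PnP iterates for fixed data; see for instance [4, 5]. The limit $\delta\to0$ was first studied by Ebner and Haltmeier [6], who obtained weak subsequential convergence for families of contractive denoisers. Khelifa, Schönlieb and Sherry [7] built such families from one non-expansive denoiser in finite dimensions, starting from the filter

$$h_\tau(D)=(1-\tau)\,\mathrm{id}+\tau D. \tag{2}$$

They list expansive denoisers and infinite dimensions as open directions. The iterative regularization method of [8] also assumes a contractive denoiser.

Obmann and Haltmeier [9] analysed the equation $A^*(Ax-y^\delta)+\tau(x-D(x))=0$. Under coercivity and weak continuity, the weak cluster points of its solutions satisfy

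$$Ax=y^0,\qquad P(x-D(x))=0. \tag{3}$$

For contractive $D$ they also prove uniqueness, norm convergence and, under a source condition, the rate $O(\sqrt\delta)$. Subsequential convergence of critical points for weakly convex regularizers is shown in [10]. For minimum mean-squared error (MMSE) denoisers in finite dimensions, [11] gives recovery bounds under restricted injectivity and conditioning assumptions, and [12] studies which data-consistent images the induced energies prefer. Null-space networks [13] give a convergent regularization for any Lipschitz network, but they apply it once and do not seek a PnP equilibrium.

Adding noise to PnP iterations is an established idea. Laumont et al. [14] proved geometric ergodicity of PnP Langevin sampling for Lipschitz denoisers, its sensitivity to model errors is bounded in [15], and [16] adds noise to the denoiser's input. These results are finite-dimensional and keep the weight of the data term fixed. A regularization theorem needs estimates that survive as this weight tends to infinity.

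### 2.2 The iteration without added noise

Forward–backward splitting with the filter (2) reads

$$v_k=(1-\tau)x_k+\tau D(x_k),\qquad x_{k+1}=v_k-A^*(Av_k-y). \tag{4}$$

Throughout, $\tau\in(0,\frac12]$ and

$$q=1-\tau,\qquad H=\mathrm{id}-A^*A,\qquad G=qH,$$

$$u=u(y)=(\mathrm{id}-G)^{-1}A^*y,\qquad B=\tau(\mathrm{id}-G)^{-1}H=\tau\sum_{j\ge0}q^jH^{j+1}.$$

Then (4) becomes $x_{k+1}=Gx_k+\tau HD(x_k)+A^*y$, and its fixed points solve $x=u+BD(x)$. By the spectral theorem, $H^j\to P$ strongly as $j\to\infty$. Hence $B\to P$ strongly as $\tau\to0$. Since $\mathrm{id}-G=A^*A+\tau H=\tau\,\mathrm{id}+qA^*A$, we also have

$$0\le B\le\mathrm{id},\quad BP=P,\quad Pu=0,\quad u(Ax^*)=x^*-Bx^*,\quad \|(\mathrm{id}-G)^{-1}A^*\|\le\tau^{-1/2}. \tag{5}$$

Consider denoisers $D=D_0\circ K$ with $K$ compact and linear and $D_0$ Lipschitz, with any constant. A Lipschitz network whose first layer is a convolution on a bounded domain has this form.

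**Proposition 1.**

1. *Let $A$ be injective and $D=D_0\circ K$ as above. For all small $\tau$, iteration (4) converges from every $x_0$ to a unique fixed point. This point is Lipschitz in $y$, and for $y=y^\delta$ it tends to $x^*$ as $\tau\to0$ and $\delta^2/\tau\to0$.*
2. *Let $A$ be non-injective, $\sigma>0$ and $L>1$. There is a two-point prior whose exact MMSE denoiser at noise level $\sigma$ has this form and is $L$-Lipschitz, and for which the following hold. For no $\tau$ can a fixed point of (4) be chosen continuously in $y$. For $x^*=0$ and $x_0=0$, no parameter choice makes the output of (4) converge as $\delta\to0$.*

*Proof.* 1. Let $\Lambda$ be the Lipschitz constant of $D_0$ and put $\theta_j=\Lambda\tau q^j\|KH^{j+1}\|$. Since $K$ is compact and the self-adjoint operators $H^j$ tend strongly to $0$, we have $\|KH^j\|\to0$. Thus $\sum_j\theta_j\le\frac12$ for small $\tau$. The map $w\mapsto Ku+KBD_0(w)$ is then a contraction. So $x=u+BD(x)$ has a unique solution, which is $(1+2\Lambda\|K\|)$-Lipschitz in $u$.

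The numbers $a_k=\|K(x_k-x)\|$ satisfy $a_k\le cq^k+\sum_{j<k}\theta_ja_{k-1-j}$. Summing over $k$ gives $\sum_k a_k<\infty$, so $D(x_k)\to D(x)$ and $x_k\to x$. Finally, $x^*$ is the solution belonging to $u'=x^*-BD(x^*)$, and by (5)

$$\|u(y^\delta)-u'\|\le\delta/\sqrt\tau+\|B(D(x^*)-x^*)\|\to0 .$$

2. Choose $v$ with $\sigma^2<\|Pv\|^2<\|v\|^2=L\sigma^2$. The uniform prior on $\{\pm v\}$ has MMSE denoiser $D(z)=v\tanh(\langle v,z\rangle/\sigma^2)$. Take $y=tAv$, and set

$$c_j=\langle v,G^jA^*Av\rangle/\sigma^2\ge0,\qquad \beta_j=\tau\langle v,G^jHv\rangle/\sigma^2\ge0 .$$

Their sums satisfy $c>0$ and $\beta\ge\|Pv\|^2/\sigma^2>1$. At a fixed point, $\ell=\langle v,x\rangle/\sigma^2$ solves $\ell-\beta\tanh\ell=ct$. A continuous selection $t\mapsto\ell(t)$ would be injective and unbounded in both directions, hence a homeomorphism of $\mathbb R$. This is impossible because $\ell-\beta\tanh\ell$ is not monotone.

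For $x_0=0$, the numbers $\ell_k=\langle v,x_k\rangle/\sigma^2$ obey $\ell_k=\sum_{j<k}(c_jt+\beta_j\tanh\ell_{k-1-j})$. If $t>0$, they increase to a limit $\ell>0$ with $\ell\ge(\|Pv\|^2/\sigma^2)\tanh\ell$. So $\ell$ is bounded away from zero uniformly in $t$ and $\tau$, and $Px_k\to Pv\tanh\ell$. For $t<0$ the sign is reversed. Hence the output has no limit as $t\to0$. ∎

When $A$ has a kernel, better training therefore does not help. The iteration itself has to change.

## 3 Controlling the regularization strength of a general denoiser

### 3.1 Denoisers for white noise and the dithered iteration

Fix an orthonormal basis $(e_i)_{i\in I}$ of $X$, where $I$ is $\mathbb N$ or an initial segment of it. Choose it so that $I=I_0\cup I_1$, with $e_i\in N$ for $i\in I_0$ and $e_i\perp N$ for $i\in I_1$. We identify $X$ with $\ell^2(I)\subset E=\mathbb R^I$ and give $E$ the product topology. The maps $P$ and $Q$ act on $E$ as coordinate projections.

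A *white noise* $\xi$ is a random element of $E$ with independent standard normal coordinates. For a bounded operator $\Gamma$ on $X$, we define $\Gamma\xi$ by the almost surely convergent series $(\Gamma\xi)_i=\sum_j\langle\Gamma e_j,e_i\rangle\xi_j$. Then $\Gamma(\xi+x)=\Gamma\xi+\Gamma x$ for all $x\in X$.

Fix $\sigma>0$. Let $\gamma_x$ be the law of $x+\sigma\xi$, and put $\gamma=\gamma_0$ and $\gamma_*=\gamma_{Qx^*}$. By the Cameron–Martin theorem, all the $\gamma_x$ with $x\in X$ are equivalent. We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $\mathrm{TV}(\alpha,\alpha')=\sup_S|\alpha(S)-\alpha'(S)|$.

A denoiser takes an image corrupted by white noise and returns an image. Our only assumption is:

**A.1** $D:E\to X$ is Borel measurable and $\|D(z)\|\le M$ for all $z$, where $M>0$.

We also fix $M_0\in(0,M]$ with $\|PD(z)\|\le M_0$ for all $z$, and set

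$$p=\Phi(-M/\sigma),\qquad p_0=\Phi(-M_0/\sigma).$$

The method evaluates $D$ only at inputs whose laws are absolutely continuous with respect to $\gamma$. So $D$ matters only up to $\gamma$-null sets, and adapting the basis to $A$ is no restriction.

Let $\zeta$ and $\xi_j$, $j\in\mathbb Z$, be independent white noises. Put

$$C=(1-q^2)(\mathrm{id}-G^2)^{-1},\qquad n_k=(\mathrm{id}-C)^{1/2}\zeta+\sqrt{1-q^2}\,\sum_{j\le k}G^{k-j}\xi_j . \tag{6}$$

We have $0\le C\le\mathrm{id}$, $CP=P$, and $C\to P$ strongly as $\tau\to0$. The second term of $n_k$ has covariance $C$, so each $n_k$ is exactly a white noise. In $N$ it decorrelates over about $1/\tau$ steps, which is the time scale on which the denoiser moves the iterate. In directions that the data determine well, it is almost constant in $k$. A related splitting of noise along the singular directions of $A$ is used in [17].

The *dithered PnP iteration* is

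$$z_k=x_k+\sigma n_k,\qquad v_k=(1-\tau)x_k+\tau D(z_k),\qquad x_{k+1}=v_k-A^*(Av_k-y). \tag{7}$$

It differs from (4) only in the argument of $D$. The sum in (6) is updated recursively. After initialization, each step therefore needs one call of $D$ and a few applications of $A$ and $A^*$.

With $s=\sigma\sqrt{1-q^2}$, we record that

$$x_{k+1}-u=G(x_k-u)+\tau HD(z_k), \tag{8}$$

$$Pz_{k+1}=qPz_k+\tau PD(z_k)+sP\xi_{k+1}. \tag{9}$$

By (8), every ball about $u$ of radius at least $M$ is invariant.

### 3.2 Convergent regularization

Equation (9) discretizes a diffusion in $N$, which suggests what should replace (3). A *test function* is a $C_c^\infty$ function of finitely many coordinates. For a bounded Borel map $b:E\to N$, put

$$\mathcal L_bf(z)=\sum_{i\in I_0}\Big(\sigma^2\partial_i^2f(z)+(b_i(z)-z_i)\,\partial_if(z)\Big).$$

A probability measure $\nu$ on $E$ *solves the limit problem for $b$* if:

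- **L.1** $\nu\ll\gamma$;
- **L.2** $Qz$ has the same law under $\nu$ as under $\gamma_*$;
- **L.3** $\int\mathcal L_bf\,d\nu=0$ for every test function $f$.

Condition L.2 is the counterpart of $Ax=y^0$. Condition L.3 with $b=PD$ is the counterpart of $P(x-D(x))=0$. The problem depends on $x^*$ only through $y^0$, and it is linear in $\nu$. Invariant measures for bounded drifts on Wiener space, without the constraint L.2, go back to Shigekawa [18].

**Theorem 1.** *Let $D$ satisfy A.1 and let $x_k$ be given by (7).*

1. *Convergence of the iteration. For all $y\in Y$ and $\tau\in(0,\frac12]$, the limit $\mathcal R_\tau(y)=\lim_k\mathbb Ex_k$ exists in norm and does not depend on $x_0\in X$. The convergence is geometric. If $\|x_0-u\|\le M$, then*
$$\|\mathbb Ex_k-\mathcal R_\tau(y)\|\le8M(1-\tau p)^k .$$
2. *Stability. For all $y,y'\in Y$,*
$$\|\mathcal R_\tau(y)-\mathcal R_\tau(y')\|\le\Big(1+\frac{2M}{\sigma}\Big)\frac{\|y-y'\|}{\sqrt\tau}.$$
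3. *The limit problem. For every $x^*\in X$, the limit problem for $PD$ has exactly one solution $\nu$. The element*
$$x^\dagger=Qx^*+P\int D\,d\nu \tag{10}$$
*satisfies $Ax^\dagger=y^0$.*
4. *Convergent regularization. For every $x^*\in X$, if $\tau(\delta)\to0$ and $\delta^2/\tau(\delta)\to0$, then*
$$\sup_{\|y^\delta-y^0\|\le\delta}\|\mathcal R_{\tau(\delta)}(y^\delta)-x^\dagger\|\to0\qquad(\delta\to0).$$

**Remark 1.** The parameter rule and the order $\tau^{-1/2}$ in the stability bound are those of Tikhonov regularization. No constant depends on the dimension. The average of $\ell$ independent runs of length $k$, started at $u$, has root mean square distance at most $8M(1-\tau p)^k+M/\sqrt\ell$ from $\mathcal R_\tau(y)$.

**Remark 2.** If $X$ is finite-dimensional and $D$ is linear, then $\mathbb Ex_k$ obeys (4). The construction then reduces to spectral filtering with the filter (2). A non-zero linear map is unbounded, so Theorem 1 covers it only after clipping and does not formally contain the theorem of [1].

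The proof of Theorem 1 occupies the next three subsections.

### 3.3 Convergence of the iteration and stability

The first lemma combines the maximal reflection coupling (see [19]) with the spectral bound for the probability that a reversible chain stays in a set (see [20]). In the lemma, $\tau$ is any number in $(0,1)$, $q=1-\tau$, $s=\sigma\sqrt{1-q^2}$, and $G$ is a general operator.

**Lemma 1.** *Let $V$ be $X$ or $N$, with $V\neq\{0\}$. Let $G:V\to V$ be linear with $\|G\|\le q$, and let $F:E\to V$ be Borel with $\|F\|\le M$. Let $\xi_1,\xi_2,\dots$ be independent white noises in the coordinates of $V$, independent of a $\sigma$-field $\mathcal F_0$. For $\mathcal F_0$-measurable $a_k\in E$ and $w\in V$, define recursively*

$$z_k(w)=a_k+G^kw+\sum_{j=1}^kG^{k-j}\big(\tau F(z_{j-1}(w))+s\xi_j\big).$$

*Suppose that $\|w-w'\|\le2M+2\sigma\beta$ for a constant $\beta\ge0$. Then, for any $\mathcal F_0$-measurable random element $\chi$, the laws of $(\chi,z_k(w))$ and $(\chi,z_k(w'))$ are within total variation distance*

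$$\big(1-\tau\Phi(-M/\sigma)\big)^k\big/\,\Phi(-\beta).$$

*Proof.* We drive $z_k=z_k(w)$ by $(\xi_j)$, and $z_k'=z_k(w')$ by a sequence $(\xi'_j)$ constructed step by step. Put

$$\Delta_k=z_k-z'_k\in V,\qquad m_k=G\Delta_k+\tau\big(F(z_k)-F(z'_k)\big).$$

Then $\Delta_{k+1}=m_k+s(\xi_{k+1}-\xi'_{k+1})$ and $\|m_k\|\le q\|\Delta_k\|+2\tau M$.

Write $m_k=s\alpha v$ with $\alpha\ge0$ and $\|v\|=1$, taking a fixed $v$ if $m_k=0$. Let $g=g_{k+1}=\langle v,\xi_{k+1}\rangle$. With probability $\min\{1,\phi(g+\alpha)/\phi(g)\}$ set $g'=g+\alpha$, and otherwise set $g'=-g$. Define $\xi'_{k+1}=\xi_{k+1}+(g'-g)v$. Given the past, $g'$ has density

$$\min\{\phi(t),\phi(t-\alpha)\}+(\phi(t)-\phi(t-\alpha))_+=\phi(t),$$

and it is independent of $\xi_{k+1}-gv$. So the $\xi'_j$ are again independent white noises, independent of $\mathcal F_0$. The $g_j$ are independent standard normals.

In the first case $\Delta_{k+1}=0$, and the two chains agree from then on. The second case requires $\alpha+2g>0$ and gives $\|\Delta_{k+1}\|=\|m_k\|+2sg$. Put $r_j=(\|\Delta_j\|-2M)/(2\sigma)$. On the event $\{\Delta_k\ne0\}$ we therefore have

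$$r_0\le\beta,\qquad r_j>-M/\sigma\quad(j\le k),\qquad r_{j+1}\le qr_j+\sqrt{1-q^2}\,g_{j+1}\quad(j<k).$$

Let $U_0$ be an independent standard normal, let $U_{j+1}=qU_j+\sqrt{1-q^2}\,g_{j+1}$, and let $S=(-M/\sigma,\infty)$. If $U_0\ge\beta$ and $\Delta_k\neq0$, then $U_j\ge r_j$ for all $j\le k$. Hence

$$\Phi(-\beta)\,\mathbb P(\Delta_k\ne0)\le\mathbb P(U_0,\dots,U_k\in S)\le\|1_S\mathcal T1_S\|^k .$$

Here $\mathcal T$ is the transition operator of the stationary chain $U$ on $L^2(\phi)$. It is self-adjoint, and the Hermite polynomials are its eigenfunctions, with eigenvalues $1,q,q^2,\dots$ If $f$ vanishes outside $S$, the Cauchy–Schwarz inequality gives

$$0\le\langle f,\mathcal Tf\rangle\le q\|f\|^2+\tau\langle f,1\rangle^2\le\big(1-\tau\Phi(-M/\sigma)\big)\|f\|^2 .$$

This proves the lemma. ∎

*Proof of Theorem 1, part 1.* The inputs $z_k$ in (7) have the form required by Lemma 1, with $V=X$, $F=HD$, $w=x_0-u$ and

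$$a_k=u+\sigma(\mathrm{id}-C)^{1/2}\zeta+s\sum_{j\le0}G^{k-j}\xi_j . \tag{11}$$

The field $\mathcal F_0$ is generated by $\zeta$ and $(\xi_j)_{j\le0}$.

Choose $\beta\geq0$ with $\|x_0-u\|\le M+\sigma\beta$. Run the iteration from $x_0$ at time $-l$. Its state at time $0$ is $\mathcal F_0$-measurable and lies within $M+\sigma\beta$ of $u$. By stationarity of the noise, its pair $(\zeta,z_k)$ has the law of the original pair $(\zeta,z_{k+l})$.

Lemma 1 now shows that the laws of $(\zeta,z_k)$ form a Cauchy sequence in total variation, within $(1-\tau p)^k/\Phi(-\beta)$ of their limit. It also shows that the limit does not depend on $x_0$. In particular, $d_\tau(y)=\lim_k\mathbb ED(z_k)$ exists. Define

$$\mathcal R_\tau(y)=u(y)+Bd_\tau(y). \tag{12}$$

By (8), the errors $\varrho_k=\|\mathbb Ex_k-\mathcal R_\tau(y)\|$ satisfy

$$\varrho_{k+1}\le q\varrho_k+\frac{2M\tau}{\Phi(-\beta)}(1-\tau p)^k ,$$

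so they decay geometrically. For $\beta=0$ we have $\varrho_0\le2M$. The stated bound follows by induction, since $8q+4\tau\le8(1-\tau p)$ when $p\le\frac12$. ∎

For stability, we absorb a change of the data into the constant part $\zeta$ of the noise. This is the mechanism behind randomized smoothing [21].

*Proof of Theorem 1, part 2.* Start at $x_0=u(y)$. By (11), $z_k$ then depends on $(y,\zeta)$ only through $u(y)+\sigma(\mathrm{id}-C)^{1/2}\zeta$.

For $a\in[0,1]$, put $\kappa=q(1-a)$ and

$$\psi(a)=\Big(\frac{1+\kappa}{q^2(2-a)(1-\kappa)}\Big)^{1/2}\le\frac1{q\sqrt\tau}\le\frac2{\sqrt\tau}.$$

The bound uses $1+\kappa\le2-a$ and $1-\kappa\ge\tau$. The operator $\mathrm{id}-C$ is the function $q^2a(2-a)/(1-\kappa^2)$ of $A^*A$. Therefore

$$(\mathrm{id}-C)^{1/2}\psi(A^*A)=(\mathrm{id}-G)^{-1}(A^*A)^{1/2}.$$

By polar decomposition, $A^*(y'-y)=(A^*A)^{1/2}w$ for some $w$ with $\|w\|\le\|y'-y\|$. Replacing $y$ by $y'$ thus has the same effect on $z_k$ as replacing $\zeta$ by $\zeta+\eta$, where $\eta=\sigma^{-1}\psi(A^*A)w$.

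The laws of $\zeta$ and $\zeta+\eta$ are at total variation distance $2\Phi(\|\eta\|/2)-1\le\|\eta\|/2$. Hence

$$\|d_\tau(y)-d_\tau(y')\|\le M\|\eta\|\le\frac{2M}{\sigma\sqrt\tau}\|y-y'\| .$$

Now use (12) and (5). ∎

### 3.4 Stability of the limit problem

The next lemma takes the place of continuity of the denoiser.

**Lemma 2.** *Let $\lambda$ be a Borel probability measure on $E$ and let $F:E\to X$ be bounded and Borel. Let $U_l,U'_l$ be random elements of $E$ whose laws give mass at most $c\,\lambda(S)^{1/4}$ to each Borel set $S$, with $c$ independent of $l$. If each coordinate of $U_l-U_l'$ tends to zero in probability, then $\mathbb E\|F(U_l)-F(U'_l)\|^2\to0$.*

*Proof.* By Lusin's theorem, for each $\eta>0$ there is a compact set of $\lambda$-measure at least $1-\eta$ on which $F$ is continuous. There it is uniformly continuous for the metric $\sum_i2^{-i}\min\{1,|z_i-z_i'|\}$. Both variables lie in this set with probability at least $1-2c\eta^{1/4}$, and their distance tends to zero in probability. So $F(U_l)-F(U_l')\to0$ in probability. Since $F$ is bounded, the claim follows. ∎

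We will use the following case of the Ambrosio–Figalli–Trevisan superposition principle, in the form proved by Bogachev, Röckner and Shaposhnikov.

**Superposition principle [22].** *Let $\mathcal L=\sum a_{ij}\partial_i\partial_j+\sum\beta_i\partial_i$ on $\mathbb R^n$, where $(a_{ij})$ is constant and positive semi-definite and $\beta$ is Borel with at most linear growth. Let $\alpha$ be a probability measure with $\int\mathcal Lf\,d\alpha=0$ for all $f\in C_c^\infty(\mathbb R^n)$. Then on each compact time interval there is a continuous process that solves the martingale problem for $\mathcal L$ and has law $\alpha$ at every time.*

Define

$$\omega(\varepsilon)=\inf_{T>0}\Big(\frac\varepsilon\sigma\sqrt{\frac T8}+4e^{-p_0T}\Big). \tag{13}$$

This function is non-decreasing and $\omega(0)=0$. Taking $T=p_0^{-1}\log(\sigma/\varepsilon)$ gives

$$\omega(\varepsilon)\le\frac\varepsilon\sigma\Big(4+\sqrt{\frac{\log(\sigma/\varepsilon)}{8p_0}}\Big)\qquad(0<\varepsilon<\sigma). \tag{14}$$

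**Lemma 3.** *Let $b,b',b'':E\to N$ be Borel maps bounded by $M_0$. Let $\nu'$ and $\nu''$ solve the limit problem for $b'$ and $b''$, with the same $x^*$. Then*

$$\mathrm{TV}(\nu',\nu'')\le\omega\big(\|b'-b\|_{L^2(\nu')}+\|b''-b\|_{L^2(\nu'')}\big).$$

*Proof.* If $N=\{0\}$, then L.2 gives $\nu'=\nu''$. Otherwise fix $T>0$. For $k\in\mathbb N$ put $h=T/k$ and, in this proof only, $q=e^{-h}$, $\tau=1-q$ and $s=\sigma\sqrt{1-q^2}$. For a law $\alpha$ on $E$, let $\alpha\mathcal Q_k$ be the law after $k$ steps of the chain

$$z\mapsto Qz+qPz+\tau b(z)+sP\xi \tag{15}$$

started from $\alpha$, with fresh noise at each step. Let $\varepsilon'=\|b'-b\|_{L^2(\nu')}$. We show that

$$\limsup_{k\to\infty}\mathrm{TV}(\nu',\gamma_*\mathcal Q_k)\le\frac{\varepsilon'}\sigma\sqrt{\frac T8}+2e^{-p_0T}. \tag{16}$$

Adding the corresponding bound for $\nu''$ and minimizing over $T$ then proves the lemma.

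*Step 1: a process with constant law.* Let $\Pi_n$ be the projection onto the first $n$ coordinates. Let $\nu_n$ be the product of the law of these coordinates under $\nu'$ and the law of the remaining ones under $\gamma_*$. Let

$$b_n=\Pi_n\mathbb E_{\nu'}[b'\mid\Pi_nz],$$

in a version bounded by $M_0$. The measure $\nu_n$ satisfies L.2. Its density with respect to $\gamma_*$ is a conditional expectation of $d\nu'/d\gamma_*$. By martingale convergence, $\nu_n\to\nu'$ in total variation and $b_n\to b'$ in $L^2(\nu')$. Consequently

$$\varepsilon_n:=\|b_n-b\|_{L^2(\nu_n)}\to\varepsilon' .$$

By L.3, the superposition principle applies to the first $n$ coordinates and the operator $\mathcal L_{b_n}$. We use it on an interval $[-T_0,T]$. For $i>n$ we adjoin independent coordinates with their $\gamma_*$-laws: stationary Ornstein–Uhlenbeck processes for $i\in I_0$, and coordinates constant in time for $i\in I_1$. By Lévy's characterization of Brownian motion, the resulting process satisfies

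$$dZ_t=(b_n(Z_t)-PZ_t)\,dt+\sqrt2\,\sigma\,dW_t,\qquad Z_t\sim\nu_n\ \text{ for all }t,$$

where $W$ is a cylindrical Wiener process on $N$.

*Step 2: forgetting the initial law.* Put $\chi=\Pi_nP(Z_{-T_0}-\sigma\xi)$, where $\xi$ is an independent white noise, and

$$w=e^{-T_0}\chi+\int_{-T_0}^0e^tb_n(Z_t)\,dt\in N .$$

Variation of constants gives

$$Z_0-w=QZ_{-T_0}+e^{-T_0}(PZ_{-T_0}-\chi)+\sqrt2\,\sigma\int_{-T_0}^0e^t\,dW_t .$$

The three terms are independent, and $PZ_{-T_0}-\chi$ is $\sigma$ times a white noise in $N$. Hence $Z_0-w\sim\gamma_*$.

The law of $\chi$ does not depend on $T_0$, so $\mathbb P(\|w\|>2M_0)\to0$ as $T_0\to\infty$. Apply Lemma 1 to the chain (15), with $V=N$, $G=q\,\mathrm{id}$, $F=b$, $M_0$ in place of $M$, and $a_j=(Q+q^jP)(Z_0-w)$. Take the two starting displacements $w1_{\{\|w\|\le2M_0\}}$ and $0$. Letting $T_0\to\infty$ yields

$$\mathrm{TV}(\nu_n\mathcal Q_k,\gamma_*\mathcal Q_k)\le2(1-\tau p_0)^k\longrightarrow2e^{-p_0T}\qquad(k\to\infty). \tag{17}$$

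*Step 3: comparing the process with the chain.* We use the Girsanov–Pinsker argument familiar from Langevin sampling [23]. For $t\in[0,T]$ let $\underline t=h\lfloor t/h\rfloor$ and

$$\theta_t=\frac{b(Z_{\underline t})-b_n(Z_t)}{\sqrt2\,\sigma}.$$

This process is bounded and adapted. Let $\widetilde{\mathbb P}$ have density $\exp(\int_0^T\langle\theta,dW\rangle-\frac12\int_0^T\|\theta\|^2dt)$ with respect to $\mathbb P$. Under $\widetilde{\mathbb P}$, the law of $Z_0$ is still $\nu_n$ and the drift is $b(Z_{\underline t})-PZ_t$. Thus $(Z_{jh})_j$ is exactly the chain (15), and $Z_T\sim\nu_n\mathcal Q_k$. Pinsker's inequality gives

$$\mathrm{TV}(\nu_n,\nu_n\mathcal Q_k)^2\le\tfrac12\mathrm{KL}(\mathbb P\,\|\,\widetilde{\mathbb P})=\frac1{8\sigma^2}\int_0^T\mathbb E\|b(Z_{\underline t})-b_n(Z_t)\|^2dt .$$

By path continuity and Lemma 2 with $\lambda=\nu_n$, we have $\mathbb E\|b(Z_{\underline t})-b(Z_t)\|^2\to0$ for each $t$ as $k\to\infty$. The right-hand side therefore tends to $T\varepsilon_n^2/(8\sigma^2)$. Combining this with (17) and letting $n\to\infty$ proves (16). ∎

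### 3.5 The limit of vanishing measurement noise

It remains to connect the iteration with the limit problem. We show that the iteration produces an exact solution of the limit problem for a slightly different drift.

**Lemma 4.** *Let $y=Ax^*$. For each $\tau$ there are a Borel map $b_\tau:E\to N$ bounded by $M_0$, a solution $\nu_\tau$ of the limit problem for $b_\tau$, and a number $\varepsilon_\tau$, such that*

$$\|b_\tau-PD\|_{L^2(\nu_\tau)}\le\varepsilon_\tau,\qquad\Big\|d_\tau(y)-\int D\,d\nu_\tau\Big\|\le\varepsilon_\tau,$$

*and $\varepsilon_\tau\to0$ as $\tau\to0$.*

*Proof.* Start at $x_0=u$, so that $w_k=x_k-u$ has norm at most $M$. Let $h=-\log q$. For $t\in[0,h]$ define

$$\hat z_{k,t}=Q(x^*+\sigma\zeta)+e^{-t}Pz_k+(1-e^{-t})PD(z_k)+\sigma\sqrt{1-e^{-2t}}\,P\xi_{k+1}.$$

By (9), $\hat z_{k,h}=\hat z_{k+1,0}$.

Let $(\zeta,z)$ have the limit law of $(\zeta,z_k)$. Define $\hat z_t$ from it by the same formula, with an independent white noise. Then the law of $(z_k,\hat z_{k,t})$ tends to that of $(z,\hat z_t)$ in total variation. In particular, $\hat z_0$ and $\hat z_h$ have the same law.

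Let $\hat z$ be $\hat z_t$ at an independent uniformly distributed time $t\in[0,h]$. Let $\nu_\tau$ be its law, and put

$$b_\tau(\hat z)=\mathbb E[PD(z)\mid\hat z],\qquad\varepsilon_\tau^2=\mathbb E\|D(z)-D(\hat z)\|^2 .$$

The two inequalities in the lemma follow from Jensen's inequality, and L.2 holds by construction.

*Step 1: condition L.3.* Given $(\zeta,z)$, the variable $P\hat z_t$ has the law at time $t$ of an Ornstein–Uhlenbeck process started at $Pz$ and centred at $PD(z)$. So for a test function $f$,

$$\frac d{dt}\mathbb Ef(\hat z_t)=\mathbb E\sum_{i\in I_0}\Big(\sigma^2\partial_i^2f(\hat z_t)+\big(D_i(z)-(\hat z_t)_i\big)\partial_if(\hat z_t)\Big).$$

The left side integrates to zero over $[0,h]$. Conditioning on $\hat z$ gives $\int\mathcal L_{b_\tau}f\,d\nu_\tau=0$.

*Step 2: uniform absolute continuity.* We write the accumulated effect of the denoiser as a predictable shift of the noise, as in coupling by change of measure [24]. Fix $k$ and $t$, and set

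$$\theta_j=\frac{\tau q^{k-j}}s\big(Gw_{j-1}+HD(z_{j-1})\big)\quad(1\le j\le k),\qquad\theta_{k+1}=\frac1\sigma\sqrt{\frac{1-e^{-t}}{1+e^{-t}}}\,PD(z_k).$$

By (8), $s\theta_j=q^{k-j}w_j-q^{k-j+1}Gw_{j-1}$ for $j\le k$. Hence $\sum_{j=1}^kG^{k-j}s\theta_j$ telescopes to $w_k$. Since $1-q^2\ge\tau$,

$$\sum_{j=1}^{k+1}\|\theta_j\|^2\le\frac{4M^2\tau^2}{\sigma^2(1-q^2)^2}+\frac{M^2}{\sigma^2}\le\frac{5M^2}{\sigma^2}.$$

Let $\tilde\xi_j=\xi_j+\theta_j$ for $1\le j\le k+1$, and let $\tilde n_k$ be given by (6) with these shifted noises. Then

$$z_k=u+\sigma\tilde n_k,\qquad\hat z_{k,t}=Q(x^*+\sigma\zeta)+\sigma P\big(e^{-t}\tilde n_k+\sqrt{1-e^{-2t}}\,\tilde\xi_{k+1}\big).$$

Let $\widetilde{\mathbb P}$ have density $\exp(-\sum_j\langle\theta_j,\xi_j\rangle-\frac12\sum_j\|\theta_j\|^2)$. Under it the $\tilde\xi_j$ are independent white noises, independent of $\mathcal F_0$. Thus $z_k\sim\gamma_u$ and $\hat z_{k,t}\sim\gamma_*$ under $\widetilde{\mathbb P}$.

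Moreover,

$$\widetilde{\mathbb E}\big(d\mathbb P/d\widetilde{\mathbb P}\big)^2\le e^{5M^2/\sigma^2},\qquad \int(d\gamma_x/d\gamma)^2\,d\gamma=e^{\|x\|^2/\sigma^2},\qquad \|u\|\le\|x^*\| .$$

Two applications of the Cauchy–Schwarz inequality give

$$\mathbb P(z_k\in S),\ \ \mathbb P(\hat z_{k,t}\in S)\ \le\ c\,\gamma(S)^{1/4} \tag{18}$$

for all Borel sets $S$, with $c$ independent of $\tau$, $k$ and $t$. The bound passes to $z$ and $\hat z$. In particular, L.1 holds.

*Step 3: the two inputs are close.* We have

$$\begin{aligned}z_k-\hat z_{k,t}={}&Q(x_k-x^*)+\sigma Q(n_k-\zeta)+(1-e^{-t})P(x_k-D(z_k))\\&+\sigma P\big((1-e^{-t})n_k-\sqrt{1-e^{-2t}}\,\xi_{k+1}\big).\end{aligned} \tag{19}$$

By (5) and (8), the first term can be written as

$$Q(x_k-x^*)=\tau\sum_{j\ge0}q^jQH^{j+1}r_j,\qquad\|r_j\|\le M+\|x^*\|, \tag{20}$$

where $r_j=D(z_{k-1-j})-x^*$ for $j<k$ and $r_j=-x^*$ otherwise. Its $i$-th coordinate is at most $(M+\|x^*\|)\,\tau\sum_jq^j\|H^{j+1}Qe_i\|$ in absolute value. This tends to zero with $\tau$, because $H^jQ\to0$ strongly.

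The second term is centred Gaussian, with covariance

$$\sigma^2Q\Big(C+\big(\mathrm{id}-(\mathrm{id}-C)^{1/2}\big)^2\Big)\le2\sigma^2QC ,$$

and $QC\to0$ strongly. The third term has norm at most $2M\tau$. The fourth is centred Gaussian with covariance $2\sigma^2(1-e^{-t})P\le2\sigma^2\tau P$.

These bounds are uniform in $k$ and $t$. So every coordinate of $z-\hat z$ tends to zero in probability as $\tau\to0$. By (18) and Lemma 2, $\varepsilon_\tau\to0$. ∎

*Proof of Theorem 1, parts 3 and 4.* By Lemmas 3 and 4,

$$\mathrm{TV}(\nu_\tau,\nu_{\tau'})\le\omega(\varepsilon_\tau+\varepsilon_{\tau'}).$$

Hence $\nu_\tau$ converges in total variation to some $\nu$ as $\tau\to0$. Conditions L.1 and L.2 pass to the limit. For a test function $f$, the function $\mathcal L_{PD}f$ is bounded, and

$$\Big|\int\mathcal L_{PD}f\,d\nu_\tau\Big|=\Big|\int\langle PD-b_\tau,\nabla f\rangle\,d\nu_\tau\Big|\le\varepsilon_\tau\sup\|\nabla f\|\to0 .$$

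So $\nu$ solves the limit problem for $PD$. Uniqueness is Lemma 3 with $b=b'=b''=PD$. The identity $Ax^\dagger=y^0$ is immediate from (10).

Put $d=\int D\,d\nu$. Lemmas 3 and 4 give

$$\|d_\tau(y^0)-d\|\le\varepsilon_\tau+2M\omega(\varepsilon_\tau).$$

By (5) and (12), $\mathcal R_\tau(y^0)=x^*+B(d_\tau(y^0)-x^*)$, whereas $x^\dagger=x^*+P(d-x^*)$. Using $BP=P$ and part 2, we obtain

$$\|\mathcal R_\tau(y^\delta)-x^\dagger\|\le\Big(1+\frac{2M}\sigma\Big)\frac\delta{\sqrt\tau}+\|BQ(d-x^*)\|+\varepsilon_\tau+2M\omega(\varepsilon_\tau). \tag{21}$$

Since $BQ\to0$ strongly, every term tends to zero. ∎

With more regularity, (21) gives a rate. Up to a logarithm it is the rate known for contractive denoisers [9], but the Lipschitz constant is now arbitrary. For a Hilbert–Schmidt operator $K$ on $X$, we write $Kz=\lim_nK\Pi_nz$; this limit exists $\gamma$-almost everywhere.

**Corollary 1.** *In addition to A.1, let $D=D_0\circ K$ almost everywhere, with $D_0$ Lipschitz and $K$ Hilbert–Schmidt. Suppose that $KQ=K'A$ for a Hilbert–Schmidt operator $K':Y\to X$, and that $x^\dagger-\int D\,d\nu\in\operatorname{range}(A^*)$. Then, for $\tau=\delta$,*

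$$\|\mathcal R_\tau(y^\delta)-x^\dagger\|=O\big(\sqrt{\delta\log(1/\delta)}\big).$$

*In finite dimensions, the hypotheses hold for every bounded Lipschitz denoiser.*

*Proof.* The spectral theorem gives $\|AH^{j+1}\|\le(j+1)^{-1/2}$, $\|ACA^*\|\le2\tau$ and $\|BA^*\|\le\sqrt\tau$. Apply $K$ to the four terms of (19).

By (20), the first is at most a constant times $\tau\sum_jq^j(j+1)^{-1/2}=O(\sqrt\tau)$. The second has mean square at most $2\sigma^2\operatorname{tr}(K'ACA^*K'^*)=O(\tau)$. The third is $O(\tau)$. The fourth has mean square at most $2\sigma^2\tau\operatorname{tr}(KK^*)$.

Hence $\varepsilon_\tau=O(\sqrt\tau)$. Since $Q(d-x^*)=d-x^\dagger$ lies in the range of $A^*$, the result follows from (14) and (21). ∎

## 4 Which solution is selected

Convergence is useful only if the limit reflects the prior contained in the denoiser. For linear denoisers, [1] identifies the limit as the minimizer of a functional subject to the operator equation. We now give the non-linear counterpart.

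### 4.1 Conservative denoisers

Call $D$ *conservative* if there is a probability measure $\pi$ equivalent to $\gamma$ that satisfies Tweedie's identity in weak form:

$$\int\big(\sigma^2\partial_if+(D_i(z)-z_i)f\big)\,d\pi=0 \tag{22}$$

for every $i\in I$ and every test function $f$ whose variables include $z_i$. Put $J(\alpha)=\mathrm{KL}(\alpha\,\|\,\pi)$. This functional does not involve $A$. We write $Q_\#\alpha$ for the law of $Qz$ under $\alpha$.

**Theorem 2.** *Let $D$ be conservative and satisfy A.1. Under $\nu$, the conditional law of $Pz$ given $Qz$ is the same as under $\pi$. If $\mathrm{KL}(Q_\#\gamma_*\,\|\,Q_\#\pi)<\infty$, then $\nu$ is the unique minimizer of $J$ subject to the data constraint L.2.*

*Proof.* Let $\rho=d(Q_\#\gamma_*)/d(Q_\#\pi)$. The measure $\rho(Qz)\,\pi(dz)$ satisfies L.1 and L.2. Let $i\in I_0$, let $f$ be a test function, and let $\psi$ be a test function of coordinates in $I_1$. Applying (22) to $\psi\,\partial_if$ gives

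$$\int\psi(Qz)\big(\sigma^2\partial_i^2f+(D_i-z_i)\partial_if\big)\,d\pi=0 .$$

The bracket is bounded, and such $\psi$ are dense in $L^1(Q_\#\pi)$. We may therefore replace $\psi$ by $\rho$. Summing over $i\in I_0$ gives L.3, so $\nu=\rho(Qz)\,\pi$ by uniqueness.

For any $\alpha$ satisfying L.2, the chain rule gives $J(\alpha)=\mathrm{KL}(Q_\#\gamma_*\,\|\,Q_\#\pi)+\mathrm{KL}(\alpha\,\|\,\nu)$. This proves the last claim. ∎

**Example 1 (gradient-step denoisers).** Let $X=\mathbb R^n$ and let $D=\mathrm{id}-\nabla g$ be bounded, with $g\in C^1$ not necessarily convex. Then $\varphi=\frac12\|\cdot\|^2-g$ is $M$-Lipschitz, and (22) holds for $\pi\propto e^{-g/\sigma^2}$. The entropy condition holds because $\log\rho$ is Lipschitz.

Suppose that $g$ has a unique minimizer $\hat x$ on $\{x:Ax=y^0\}$. Keep $D$ fixed and let the dither level $\sigma$ tend to zero. Then

$$x^\dagger\to\hat x=\operatorname*{arg\,min}_{Ax=y^0}g(x).$$

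Indeed, given $Qz=v$, the component $Pz$ has a density on $N$ proportional to $\exp(-(\frac12\|w\|^2-\varphi(v+w))/\sigma^2)$. The potential in this expression is coercive. It is uniformly within $M\|v-Qx^*\|$ of the potential for $v=Qx^*$, whose unique minimizer is $P\hat x$. Since $Qz\to Qx^*$ in probability, Laplace's method gives $z\to\hat x$ in probability. Therefore $P\int D\,d\nu\to PD(\hat x)=P\hat x$, where the last equality is the optimality condition $P\nabla g(\hat x)=0$.

Thus the method selects the global minimizer, whereas (3) only describes critical points.

### 4.2 Learned denoisers

Let $\mathbf x$ be a random image with $\|\mathbf x\|\le M$ and $\|P\mathbf x\|\le M_0$. Let $\mathbf z=\mathbf x+\sigma\xi$ have law $\pi$, and let $D^*(\mathbf z)=\mathbb E[\mathbf x\mid\mathbf z]$ be the MMSE denoiser. A learned denoiser $D$ has excess training loss

$$\varepsilon^2=\mathbb E\|D(\mathbf z)-\mathbf x\|^2-\mathbb E\|D^*(\mathbf z)-\mathbf x\|^2=\|D-D^*\|_{L^2(\pi)}^2 .$$

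Define

$$r_\sigma^2=\mathbb E\big\|P\mathbf x-\mathbb E[P\mathbf x\mid Q\mathbf z]\big\|^2,\qquad r_0^2=\mathbb E\big\|\mathbf x-\mathbb E[\mathbf x\mid A\mathbf x]\big\|^2 .$$

The number $r_0$ is the smallest root mean square error of any reconstruction from exact data. We write $x_D^\dagger(x)$ for the limit (10) when $x^*=x$. As a pointwise limit of continuous maps, it is measurable in $x$.

**Theorem 3.**

1. *For every $D$ satisfying A.1 and $\|PD\|\le M_0$,*
$$\big(\mathbb E\|x_D^\dagger(\mathbf x)-\mathbf x\|^2\big)^{1/2}\le r_\sigma+\varepsilon+2M_0\,\omega(\varepsilon).$$
*Moreover, $r_\sigma\to r_0$ as $\sigma\to0$.*
2. *If $N\neq\{0\}$, there are one denoiser and two priors satisfying these bounds with the following property. Every reconstruction method that uses only $A$, $\sigma$, $D$ and the exact data has, for one of the priors, root mean square error at least $r_\sigma+\varepsilon/(15\sqrt{p_0})$.*

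By (14), the upper bound amplifies $\varepsilon$ by $p_0^{-1/2}$, up to a factor polynomial in $M_0/\sigma$ and $\log(\sigma/\varepsilon)$. Part 2 shows that $p_0^{-1/2}$ cannot be avoided. It rests on the known insensitivity of scores to the weights of separated modes [25].

*Proof.* 1. Gaussian integration by parts gives $\mathbb E[\sigma^2\partial_if(\mathbf z)]=\mathbb E[(\mathbf z_i-\mathbf x_i)f(\mathbf z)]$. So $D^*$ is conservative with the measure $\pi$. Let $\nu^*_x$ solve its limit problem for $x^*=x$, and let $m(v)=\mathbb E[P\mathbf x\mid Q\mathbf z=v]$. By Theorem 2,

$$x^\dagger_{D^*}(x)-x=\mathbb E_\xi\big[m(Q(x+\sigma\xi))\big]-Px .$$

By Jensen's inequality, $x^\dagger_{D^*}$ has root mean square error at most $r_\sigma$.

Theorem 2 also shows that the average of $\nu^*_{\mathbf x}$ over $\mathbf x$ is $\pi$. Hence $\varepsilon(x)=\|D-D^*\|_{L^2(\nu_x^*)}$ satisfies $\mathbb E\,\varepsilon(\mathbf x)^2=\varepsilon^2$. Apply Lemma 3 with $b=b''=PD$ and $b'=PD^*$. For every $T>0$ it gives

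$$\|x^\dagger_D(x)-x^\dagger_{D^*}(x)\|\le\varepsilon(x)+2M_0\Big(\frac{\varepsilon(x)}\sigma\sqrt{\frac T8}+4e^{-p_0T}\Big).$$

Take the $L^2$ norm over the prior and then minimize over $T$. This proves the inequality.

The variables $A\mathbf x$ and $Q\mathbf x$ generate the same $\sigma$-field, because $\operatorname{range}(A^*)$ is dense in $N^\perp$. So $r_0$ is the error of the best estimate of $P\mathbf x$ from $Q\mathbf x$, and $r_\sigma\ge r_0$. Approximate this estimate in $L^2$ by a bounded continuous function of finitely many coordinates, and evaluate that function at $Q\mathbf z$. This gives $\limsup_{\sigma\to0}r_\sigma\le r_0$.

2. Take $i\in I_0$, $v=M_0e_i$ and $D(z)=v\operatorname{sign}(z_i)$. Let the two priors give weights $(\frac34,\frac14)$ and $(\frac14,\frac34)$ to the points $(v,-v)$. Under both, the denoising loss of $D$ is $4M_0^2p_0$, so $\varepsilon\le2M_0\sqrt{p_0}$. Also $r_\sigma=\frac{\sqrt3}2M_0$.

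The data are always zero. So the output of any method, randomized or not, is independent of the image and has the same law under both priors. The average of its two mean square errors is then at least $M_0^2$. Finally,

$$M_0-r_\sigma\ge\tfrac2{15}M_0\ge\frac{\varepsilon}{15\sqrt{p_0}}. \qquad ∎$$

**Remark 3.** The same denoiser, with $M=M_0$, shows that the dependence on $p$ in Theorem 1 is real. Let $y=0$ and $x_0=\pm v$. The iterate stays at $x_0$ until the noise changes the sign of the $i$-th coordinate of $z_k$. Within $k$ steps this has probability at most $kp$. So at least of the order of $1/p$ iterations are needed before the initialization is forgotten.

## 5 Conclusions

Without added noise, the relaxed PnP iteration is a convergent regularization for all Lipschitz denoisers with a compact first layer exactly when the forward operator is injective. With the noise (6) in its argument, every bounded measurable denoiser gives a convergent regularization of every bounded linear operator. The reconstruction is single-valued, Lipschitz stable and convergent in norm. Its limit is determined by a linear equation, and the error of that limit is controlled by the denoiser's training loss.

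The price of this generality is the worst-case number of iterations, which is exponential in $M^2/\sigma^2$. The stability constant grows only linearly in $M/\sigma$. We have not tested the method numerically, and it remains to find verifiable conditions under which trained image denoisers need far fewer iterations. Non-linear forward operators, and unbounded denoisers used without clipping, also remain open.

## References

1. A. Hauptmann, S. Mukherjee, C.-B. Schönlieb, F. Sherry: Convergent regularization in inverse problems and linear plug-and-play denoisers. Found. Comput. Math. (2024); arXiv:2307.09441.
2. H. W. Engl, M. Hanke, A. Neubauer: Regularization of Inverse Problems. Kluwer (1996).
3. S. V. Venkatakrishnan, C. A. Bouman, B. Wohlberg: Plug-and-play priors for model based reconstruction. IEEE GlobalSIP (2013).
4. E. Ryu, J. Liu, S. Wang, X. Chen, Z. Wang, W. Yin: Plug-and-play methods provably converge with properly trained denoisers. ICML (2019).
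5. S. Hurault, A. Leclaire, N. Papadakis: Gradient step denoiser for convergent plug-and-play. ICLR (2022).
6. A. Ebner, M. Haltmeier: Plug-and-play image reconstruction is a convergent regularization method. IEEE Trans. Image Process. 33 (2024).
7. N. Khelifa, C.-B. Schönlieb, F. Sherry: Enhanced denoising and convergent regularisation using Tweedie scaling. arXiv:2503.05956.
8. H. Bajpai, A. K. Giri, T. Jahn, A. Jha: On the convergence of an adaptive denoiser driven iterative regularization with early stopping. arXiv:2604.20360.
9. D. Obmann, M. Haltmeier: Convergence analysis of equilibrium methods for inverse problems. arXiv:2306.01421.
10. Z. Shumaylov, J. Budd, S. Mukherjee, C.-B. Schönlieb: Weakly convex regularisers for inverse problems: convergence of critical points and primal-dual optimisation. ICML (2024).
11. T. Wolf, J. Fadili, J. Guo, R. Y. He: Physics matters in PnP: recovery guarantees with the MMSE and NN denoisers. arXiv:2607.29525.
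12. W. Liang, C. Wen, J. Lu: The prior-force family of implicit denoiser priors and its decisions in linear inverse problems. arXiv:2611.00183.
13. J. Schwab, S. Antholzer, M. Haltmeier: Deep null space learning for inverse problems: convergence analysis and rates. Inverse Problems 35 (2019).
14. R. Laumont, V. De Bortoli, A. Almansa, J. Delon, A. Durmus, M. Pereyra: Bayesian imaging using plug & play priors: when Langevin meets Tweedie. SIAM J. Imaging Sci. 15 (2022).
15. M. Renaud, J. Liu, V. De Bortoli, A. Almansa, U. S. Kamilov: Plug-and-play posterior sampling under mismatched measurement and prior models. ICLR (2024).
16. M. Renaud, J. Prost, A. Leclaire, N. Papadakis: Plug-and-play image restoration with stochastic denoising regularization. ICML (2024).
17. B. Kawar, G. Vaksman, M. Elad: SNIPS: solving noisy inverse problems stochastically. NeurIPS (2021).
18. I. Shigekawa: Existence of invariant measures of diffusions on an abstract Wiener space. Osaka J. Math. 24 (1987).
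19. A. Eberle, M. B. Majka: Quantitative contraction rates for Markov chains on general state spaces. Electron. J. Probab. 24 (2019).
20. S. Hoory, N. Linial, A. Wigderson: Expander graphs and their applications. Bull. Amer. Math. Soc. 43 (2006).
21. J. Cohen, E. Rosenfeld, J. Z. Kolter: Certified adversarial robustness via randomized smoothing. ICML (2019).
22. V. I. Bogachev, M. Röckner, S. V. Shaposhnikov: On the Ambrosio–Figalli–Trevisan superposition principle for probability solutions to Fokker–Planck–Kolmogorov equations. J. Dynam. Differential Equations 33 (2021).
23. A. S. Dalalyan: Theoretical guarantees for approximate sampling from smooth and log-concave densities. J. R. Stat. Soc. Ser. B 79 (2017).
24. M. Arnaudon, A. Thalmaier, F.-Y. Wang: Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. Bull. Sci. Math. 130 (2006).
25. F. Koehler, A. Heckett, A. Risteski: Statistical efficiency of score matching: the view from isoperimetry. ICLR (2023).
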